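# Multi-Source Domain Adaptation with Unknown Weights at an Optimal Fast Rate

Claude

*Autonomous unpublished manuscript*

We study how many labeled target examples are needed to weight several source domains correctly. Chattopadhyay et al. bound the target error of weighted empirical risk minimization when the source weights β and the source–target trade-off μ are fixed in advance. The weights that make their bound smallest depend on the unknown target labels. With $k$ sources and $n_l$ target labels, the best earlier guarantee we know pays an additive price of about $\sqrt{k/n_l}$ for learning them. In this paper we propose two frameworks that attain the bound for all β and μ at once, at a price of about $k/n_l$. They need no noise condition and do not enlarge the coefficients of the joint error or the divergence. The first framework uses no unlabeled data. The second uses unlabeled target data and halves the divergence term. If the best weights use $t$ sources and have $\mathbb H\Delta\mathbb H$-divergence $2\Delta$, its price is of order $(t/n_l)\log((ek+n_l\Delta)/t)$. We prove a matching lower bound for all learners, including the logarithm. At the original coefficient of the divergence, the price is $O(k/n_l)$.

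## 1. INTRODUCTION

A fatigue detector for a new subject can draw on labeled electromyography recordings of many earlier subjects. Unlabeled signal from the new subject is cheap, but each label requires a supervised session. Only some of the earlier subjects resemble the new one, and a few labels must decide which.

Chattopadhyay et al. [2012] treat each subject as a domain and train on a weighted union of the samples. Their main theorem bounds the target error through the best joint error $\lambda$, the $\mathbb H\Delta\mathbb H$-divergence and a weighted Rademacher complexity. It holds for fixed weights. The best weights cannot be found from unlabeled data, because $\lambda$ involves the target labels.

The natural remedy is to train one hypothesis for each weight vector and select among them on the target labels. This is the LMSA algorithm of Mansour et al. [2021]. Its analysis asks for about $k/\varepsilon^2$ target labels to come within $\varepsilon$ of the best bound. Section 4.1 shows that the quadratic dependence on $1/\varepsilon$ is real for this algorithm.

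In this paper we show that $O(k/\varepsilon)$ labels suffice and that this is optimal. The proof has two ideas.

The first is to replace the hypothesis trained for each weight vector by a suitable vote over hypotheses. The usual expression in $\lambda$ and the divergence then bounds a *squared loss* of the vote on the target. Squared loss can be aggregated at a fast rate with leading constant one. The aggregate can be converted to a randomized classifier without losing any constant.

The second idea removes the logarithm that a grid over the weights would cost. We group the weight vectors into cells and compute one vote per cell. We then show that few of these votes lie near any given function.

## 2. PROPOSED FRAMEWORKS

Both frameworks build a finite dictionary of votes without looking at target labels, and then aggregate it using those labels. They differ mainly in the dictionary.

### 2.1. Problem Setting and Motivation

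Let $\mathbb H$ be a class of $\{-1,+1\}$-valued functions, subject to the usual measurability conventions. Source $s\in\{1,\dots,k\}$ supplies examples $(x_i^s,y_i^s)$, $i\le n_s$, with instance weights $\alpha_i^s\ge0$ of average one. The target distribution $\mathbb D_T$ supplies $n_l\ge2$ labeled and $n_u$ unlabeled examples. All examples are independent.

For a probability vector $\beta$ on the sources, put $\gamma_i^s=\beta^s\alpha_i^s/n_s$. Let $\mathbb D_\beta$ be the $\gamma$-weighted mixture of the laws of the source examples, and let $\epsilon_\beta$ be its error function. We omit the fixed $\alpha$ from the notation. The letters $C,c>0$ denote absolute constants that may change from line to line.

**Table I. Notation.**

| Notation | Explanation |
|---|---|
| $\epsilon_T^*$ | $\inf_{h\in\mathbb H}\epsilon_T(h)$, the best target error |
| $\lambda_\beta$ | $\inf_{h\in\mathbb H}\{\epsilon_T(h)+\epsilon_\beta(h)\}$, the best joint error |
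| $\Delta_\beta$ | $\sup_{h,h'\in\mathbb H}\lvert\mathbb D_\beta(h\ne h')-\mathbb D_T(h\ne h')\rvert=\frac12d_{\mathbb H\Delta\mathbb H}(\mathbb D_\beta,\mathbb D_T)$ |
| $\lvert\beta\rvert_0$ | number of sources with nonzero weight |

**DEFINITION 1.** For $\delta\in(0,1)$ and independent uniform signs $\xi_i^s$, the *sampling term* of the weighted source sample is
$$r_\beta=E\sup_{h\in\mathbb H}\Big|\sum_{s,i}\gamma_i^s\xi_i^sh(x_i^s)\Big|+\|\gamma\|_2\sqrt{\log(2/\delta)}.$$
The terms $r_l$ and $r_u$ are defined in the same way for the labeled and unlabeled target samples, with uniform weights.

Theorem 1 of [Chattopadhyay et al. 2012] states that, for fixed $\mu$ and $\beta$, the weighted empirical minimizer $\hat h$ satisfies
$$\epsilon_T(\hat h)\le\epsilon_T^*+\frac{\mu}{1+\mu}(2\lambda_\beta+2\Delta_\beta)+C\,\frac{\mu r_\beta+r_l}{1+\mu}\tag{1}$$
with probability at least $1-\delta$. They write the last term using the pooled sample. The two forms agree up to constants, since the pooled complexity lies between the maximum and the sum of its two parts.

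Our goal is the minimum of (1) over $\mu$ and $\beta$. We allow randomized classifiers. A function $f$ with values in $[-1,1]$ predicts $+1$ with probability $(1+f(x))/2$, so that $\epsilon_T(f)=E_T(1-yf(x))/2$.

A *vote* $Q$ is a finitely supported distribution on $\mathbb H$, with mean $m_Q=\sum_hQ(h)h$. We identify a hypothesis with its point mass. For $v\in\mathbb R_+^k$, let $\hat E_v$ denote summation over the source examples with weights $v^s\alpha_i^s/n_s$. The error, disagreement and joint error of votes are
$$L_v(Q)=\hat E_v\frac{1-ym_Q}2,\qquad d_v(Q,P)=\hat E_v\frac{1-m_Qm_P}2,\qquad J_v(Q,P)=\hat E_v\frac{(1-ym_Q)(1-ym_P)}4 .$$
They are nonnegative, and linear in $v$ and in each vote. Write $J_v(Q)=J_v(Q,Q)$. Define $d_u$ and $d_T$ in the same way from the unlabeled target sample and from $\mathbb D_T$. The corresponding $L_2$ norms are $\|\cdot\|_v$, $\|\cdot\|_u$ and $\|\cdot\|_T$.

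Expanding the definitions gives
$$d_v(Q,P)=L_v(Q)+L_v(P)-2J_v(Q,P),\tag{2}$$
$$\|m_Q-m_P\|^2=4d(Q,P)-2d(Q,Q)-2d(P,P),\tag{3}$$
where (3) holds with any of the three subscripts.

When optimizing over votes, we keep one hypothesis for each sign pattern on the inputs used to build the dictionary. All optima are therefore attained.

### 2.2. Source Vote based Multi-source Domain Adaptation (SV-MDA)

Let $n=\lfloor n_l/2\rfloor$. For each probability vector $\beta$ whose entries are multiples of $1/n$, compute a vote maximizing
$$\tfrac34d_\beta(Q,Q)-2L_\beta(Q).\tag{4}$$
Place its mean in the dictionary with penalty $p=4t\log((ek+n)/t)$, where $t=|\beta|_0$.

### 2.3. Target Vote based Multi-source Domain Adaptation (TV-MDA)

*2.3.1. Grouping the weight vectors.* Let $\hat\Delta_\beta=\max_{h,h'}|d_\beta(h,h')-d_u(h,h')|$. Let $P_\beta$ minimize $J_\beta(Q)$, with minimum value $J_\beta^*$.

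Take each nonempty set $I$ of sources, and put $t=|I|$ and $\rho=t/n$. Take each level $\sigma=\rho,2\rho,4\rho,\dots$, up to the first that is at least 2. For each pair $(I,\sigma)$, let
$$B=\{\beta:\ \operatorname{supp}\beta\subseteq I,\ \ \hat\Delta_\beta+J_\beta^*\le\sigma\}.$$

Choose a maximal subfamily of $\{P_\beta:\beta\in B\}$ whose means have pairwise squared $\|\cdot\|_u$-distances greater than $32\sigma$. Call its members *anchors*. There are finitely many, since the means form a bounded set in a finite-dimensional space when restricted to the unlabeled inputs. Assign each $\beta\in B$ to an anchor $P$ with $\|m_{P_\beta}-m_P\|_u^2\le32\sigma$.

Split the vectors assigned to $P$ into as few *cells* as possible, so that any $\beta,\beta'$ in one cell satisfy
$$\max_{h,h'}|d_\beta(h,h')-d_{\beta'}(h,h')|\le\rho,\qquad|\beta^s-\beta'^s|\,J_{e_s}(P)\le\rho/t\quad(s\in I).\tag{5}$$
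Here $e_s$ is the $s$-th unit vector.

*2.3.2. Computing one vote per cell.* For a cell $S$, put $\underline L(h)=\inf_{\beta\in S}L_\beta(h)$ and extend $\underline L$ linearly to votes. Compute a vote maximizing
$$\Phi(Q)=d_u(Q,Q)-2\underline L(Q).\tag{6}$$
This favors hypotheses that disagree on the target while each fits some mixture in the cell.

Let $\mathcal M_{I,\sigma}$ be the list of the resulting means. The dictionary is the concatenation of all these lists. A member of $\mathcal M_{I,\sigma}$ has penalty
$$p=3t\log(\sigma/\rho)+t\log(C_0k/t),$$
where $C_0$ is an absolute constant fixed in Appendix D.

### 2.4. Learning the Target Classifier

Let the dictionary be $m_1,\dots,m_N$, with penalties $p_1,\dots,p_N$. Let $\hat R(m)$ be the average of $(m(x)-Y)^2$ over the first $n$ labeled target examples. The response is $Y=\frac32y$ for SV-MDA and $Y=y$ for TV-MDA.

With $A=214$, choose a probability vector $\hat\pi$ minimizing
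$$\sum_{j,j'}\pi_j\pi_{j'}\hat R\Big(\frac{m_j+m_{j'}}2\Big)+\frac{6A}n\sum_j\pi_jp_j,\tag{7}$$
and put $\hat m=\sum_j\hat\pi_jm_j$. Below, clip denotes truncation to $[-1,1]$.

**ALGORITHM 1: SV-MDA and TV-MDA**

**Input** the samples, the instance weights $\alpha$, and $\delta$
**Output** a target classifier $\hat f$

1. Build the dictionary of Section 2.2 or Section 2.3.
2. Compute $\hat m$ from (7).
3. Set $f_1=\operatorname{clip}(\frac32\hat m)$ for SV-MDA, and $f_1=\operatorname{clip}(2\hat m)$ for TV-MDA.
4. Let $f_0\in\mathbb H$ minimize the error on the first $n$ labeled target examples.
5. Put $\tau=\sqrt{2\log(10/\delta)/n}$. Return $f_0$ if its error on the remaining labeled target examples is below that of $f_1$ by more than $\tau$. Otherwise return $f_1$.

### 2.5. Theoretical Analysis

Problem (7) is a form of Q-aggregation [Lecué and Rigollet 2014]. The first lemma is a variant of the local risk bounds of Mourtada et al. [2023], and we include a short proof of the form we need.

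**LEMMA 1.** *Let $|m_j|\le1$ and $|Y|\le\frac32$, and put $R(m)=E_T(m-Y)^2$. Fix a member $m_*$ of the dictionary, with penalty $p_*$, and let*
$$Z=\sum_j\exp\Big(-p_j-\frac n{24A}\|m_j-m_*\|_T^2\Big).$$
*Then, with probability at least $1-\delta$,*
$$R(\hat m)\le R(m_*)+\frac{8A}n\Big(p_*+\log\frac{2Z}\delta\Big).$$

The second lemma is our main technical step. The dictionary of TV-MDA serves every weight vector, and it is locally small.

**LEMMA 2.** *For each pair $(I,\sigma)$ of Section 2.3, the following hold.*

*(i) For every $\beta\in B$ there is $m\in\mathcal M_{I,\sigma}$ such that, for all $h\in\mathbb H$,*
$$\tfrac12\|m-h\|_u^2\le2L_\beta(h)+\hat\Delta_\beta-J_\beta^*+9\rho .$$

*(ii) Every $\|\cdot\|_u$-ball of squared radius $b$ contains at most $\big(C_1(1+b/\sigma)\big)^t(\sigma/\rho)^{2t}$ members of $\mathcal M_{I,\sigma}$, where $C_1\ge1$ is an absolute constant.*

The proofs are in Appendices A and B.

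### 2.6. Error Bound on Target Domain Data

**DEFINITION 2.** For $1\le t\le k$ and $\Delta\ge0$, the *price of adaptation* is
$$\psi(t,\Delta)=\frac t{n_l}\log\frac{ek+n_l\Delta}t .$$

This function is nondecreasing in both arguments and 1-Lipschitz in $\Delta$. Both of our bounds have the form
$$\epsilon_T(\hat f)\le\frac1{1+\mu}\big(\epsilon_T^*+Cr_l\big)+\frac\mu{1+\mu}\,U_\beta\qquad\text{for all }\mu\in[0,\infty]\text{ and all }\beta.\tag{8}$$

**THEOREM 1.** *With probability at least $1-\delta$, SV-MDA satisfies (8) with*
$$U_\beta=2\lambda_\beta+2\Delta_\beta+C\Big(r_\beta+\psi(|\beta|_0,1)+\frac{\log(2/\delta)}{n_l}\Big).$$

**THEOREM 2.** *With probability at least $1-\delta$, TV-MDA satisfies (8) with*
$$U_\beta=2\lambda_\beta+\Delta_\beta+C\Big(r_\beta+r_u+\psi(|\beta|_0,\Delta_\beta)+\frac{\log(2/\delta)}{n_l}\Big).$$
*In particular, it satisfies (8) with*
$$U_\beta=2\lambda_\beta+2\Delta_\beta+C\Big(r_\beta+r_u+\frac{k+\log(2/\delta)}{n_l}\Big).\tag{9}$$

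The proofs are in Appendices C and D.

Neither framework is given $\mu$ or $\beta$. At $\mu=0$, (8) is the bound for learning from the target alone. At $\mu=\infty$, the target labels enter only through terms that do not depend on the complexity of $\mathbb H$. When a few sources suffice, $k$ may be exponentially larger than $n_l$.

If $\beta$ is known, its mixture can be treated as a single source. The dictionary of SV-MDA then has one member and the price vanishes, which recovers (1) up to the constant $C$.

Inequality (15) in Appendix D is proved conditionally on the source and unlabeled samples. It therefore also covers instance weights computed from those samples, such as normalized kernel mean matching weights.

## 3. RELATED WORK

Bound (1) builds on Ben-David et al. [2010]. For fixed weights and $\mu=\infty$, the coefficient one on $\Delta_\beta$ already follows from their single-source inequality. Konstantinov and Lampert [2019] and Awasthi et al. [2023] choose weights through estimated discrepancies, whose accuracy depends on the complexity of $\mathbb H$. Zhang et al. [2020] obtain faster single-source sampling terms when a localized discrepancy is small.

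The closest work is that of Mansour et al. [2021]. They bound the excess error of LMSA by
$$2\sup_h|\epsilon_\beta(h)-\epsilon_T(h)|+Cr_\beta+C\sqrt{k\log(kn_l/\delta)/n_l}$$
at the best $\beta$. The supremum is at most $\lambda_\beta+\Delta_\beta$, so this gives the best version of (1) at $\mu=\infty$ for a square-root price. Bernstein's inequality gives LMSA a faster price only if the bound is multiplied by a factor above one.

They also prove that $\sqrt{k/n_l}$ is necessary for their benchmark. This does not conflict with our results, because their benchmark can be smaller than (1) and we do not attain it at the fast rate. One may take $f_0$ in Algorithm 1 to be LMSA trained on the first $n$ labels. The output then satisfies their guarantee up to $2\tau$, together with ours at $\mu=\infty$.

More recently, Wegel et al. [2026] select along the Pareto front of the source risks under a monotonicity assumption. Chakraborty and Maity [2026] study the cost of adaptation in multi-source parameter estimation.

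Several of our tools come from elsewhere:

- Identity (2) is the bilinear form of a decomposition of Lacasse et al. [2006], which Germain et al. [2020] apply to domain adaptation.
- Maximizing target disagreement while fitting the source appears in [Saito et al. 2018].
- Clipped votes appear in [Balsubramani and Freund 2015]. Randomized predictors are used under adversarial noise in [Blanc 2026] and under distribution shift in [Stavropoulos 2026].
- Bousquet and Zhivotovskiy [2021] use aggregation to obtain fast classification rates with abstention.
- Step 5 of Algorithm 1 follows the validation idea of Hanneke and Kpotufe [2019].

## 4. RESULTS AND ANALYSIS

We first compare the proposed frameworks with selection among trained hypotheses, and then with all possible learners.

### 4.1. Comparative Performance of LMSA

The square-root price of LMSA persists when it is measured against (1). Let $\eta=1/(4\sqrt{n_l})$. In every domain, give two points $x_+$ and $x_-$ the masses $\frac12+\eta$ and $\frac12-\eta$. The target is labeled by $h^*(x_\pm)=\pm1$, and $\mathbb H$ consists of $h^*$ and the two constants.

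There are two sources, both known exactly. Each labels $x_-$ positive with probability $\frac12+\eta$. The first labels $x_+$ positive and the second labels it negative.

The constant $+1$ beats $h^*$ on every mixture, and the two sources are minimized by the two constants. LMSA therefore chooses between the constants. For the first source we have $\epsilon_T^*=\Delta_\beta=0$ and $2\lambda_\beta<\frac12$.

By the central limit theorem, most target labels are negative with probability bounded away from zero as $n_l\to\infty$. LMSA then returns $-1$, whose error is $\frac12+\eta$. Its price is thus at least $1/(4\sqrt{n_l})$ with constant probability, whereas the price in (9) is $O(1/n_l)$.

### 4.2. Optimality of TV-MDA

**THEOREM 3.** *Let $3\le t\le k$, $t\log(ek/t)\le n_l$ and $0\le\Delta\le\frac14$. There are a finite class $\mathbb H$, $k$ source distributions and a target marginal with the following property. Consider any learner that knows all of these and sees $n_l$ labeled target examples. Then there are a target labeling function in $\mathbb H$ and a vector $\beta$, with $|\beta|_0\le t$ and $\Delta_\beta\le\Delta$, such that*
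$$E\,\epsilon_T(\hat f)\ge2\lambda_\beta+\Delta+c\,\psi(t,\Delta).$$

The proof is in Appendix E.

For a finite class, $r_\beta$ and $r_u$ vanish as the uniformly weighted source and unlabeled samples grow. The classifier $f_1$ does not depend on $\delta$, so its tail bound integrates to a bound in expectation. Theorems 2 and 3 therefore determine the worst-case price up to a constant factor, jointly in $t$, $k$, $n_l$ and $\Delta$.

Taking $t=k$ and $\Delta=0$ shows that the term $k/n_l$ in (9) is optimal. It also shows that Theorem 1 is optimal up to a logarithm.

## 5. CONCLUSIONS

The best of the bounds (1) can be attained at a price of order $k/n_l$, in place of $\sqrt{k/n_l}$. With the divergence halved, the optimal price is of order $\psi(t,\Delta)$.

These results are statistical. The classifiers are randomized, the dictionaries can be exponentially large, and the sampling terms match those of (1) only up to constants. We leave open whether the logarithm in Theorem 1 is needed when there are no unlabeled data.

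## APPENDIX

### A: Proof of Lemma 1

PROOF. For $|m|\le1$, the loss difference $(m-Y)^2-(m_*-Y)^2$ has absolute value at most $5|m-m_*|\le10$. By Bernstein's inequality, with probability at least $1-2e^{-z}$, its empirical mean differs from its expectation by at most
$$\sqrt{\frac{50\|m-m_*\|_T^2\,z}n}+\frac{14z}n\le\frac{\|m-m_*\|_T^2}{16}+\frac{Az}n .\tag{10}$$

Put $v_j=\|m_j-m_*\|_T^2$ and $z_j=p_j+nv_j/(24A)+\log Z$, so that $\sum_je^{-z_j}=1$. Apply (10) to each midpoint $m_{jj'}=(m_j+m_{j'})/2$, with $z=z_j+z_{j'}+\log(2/\delta)$. All these inequalities hold together with probability at least $1-\delta$. Note also that $\|m_{jj'}-m_*\|_T^2\le(v_j+v_{j'})/2$.

Let bars denote averages under $\hat\pi$. The derivative of (7) from $\hat\pi$ towards the point mass at $*$ is nonnegative, which gives
$$\sum_{j,j'}\hat\pi_j\hat\pi_{j'}\hat R(m_{jj'})-\sum_j\hat\pi_j\hat R(m_{j*})\le\frac{3A}n(p_*-\bar p).$$

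Replacing $\hat R$ by $R$ changes the left side by at most
$$\frac3{32}\bar v+\frac An\Big(3\bar z+z_*+2\log\frac2\delta\Big)=\frac7{32}\bar v+\frac An\Big(3\bar p+p_*+4\log Z+2\log\frac2\delta\Big).$$

Expanding squares gives
$$\sum_{j,j'}\hat\pi_j\hat\pi_{j'}R(m_{jj'})=\tfrac12R(\hat m)+\tfrac12\sum_j\hat\pi_jR(m_j),\qquad R(m_{j*})=\tfrac12R(m_j)+\tfrac12R(m_*)-\tfrac14v_j .$$
So the new left side equals $\frac12(R(\hat m)-R(m_*))+\frac14\bar v$. The terms in $\bar p$ cancel, and $\frac14\ge\frac7{32}$. The lemma follows. □

### B: Proof of Lemma 2

PROOF. We use the standard volume bound. In a normed space of dimension at most $t$, a ball of radius $a$ contains at most $(1+2a/a')^t$ points at pairwise distances greater than $a'$. Consequently, a set of diameter at most $a$ splits into at most $(1+4a/a')^t$ parts of diameter at most $a'$.

Let $\beta\in B$. By (3), squared distances between means of votes in $\|\cdot\|_\beta$ and $\|\cdot\|_u$ differ by at most $8\sigma$. Since $4J_\beta(Q)=\|m_Q-y\|_\beta^2$, the triangle inequality gives, for any votes $Q$ and $P$,
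$$\|m_Q-m_P\|_u^2\le8J_\beta(Q)+8J_\beta(P)+8\sigma,\tag{11}$$
$$J_\beta(Q)\le2J_\beta(P)+\tfrac12\|m_Q-m_P\|_u^2+4\sigma.\tag{12}$$
In particular, $J_\beta(P)\le22\sigma$ when $P$ is the anchor of $\beta$.

*Part (i).* Let $\beta$ lie in the cell $S$ with anchor $P$. Put $v^s=\beta^s-\inf_{\beta'\in S}\beta'^s$. Then $0\le v\le\beta$, and $J_v(P)\le\rho$ by (5). Every $\beta'\in S$ satisfies $\beta'\ge\beta-v$ and $|J_{\beta'}(P)-J_\beta(P)|\le\rho$.

Using (2) twice, and then (5) and the nonnegativity of $J$, we get
$$\begin{aligned}L_{\beta'}(h)&=d_{\beta'}(P,h)-\tfrac12d_{\beta'}(P,P)-J_{\beta'}(P)+2J_{\beta'}(P,h)\\&\ge L_\beta(h)-\tfrac52\rho-2J_v(P,h).\end{aligned}$$
Take the infimum over $\beta'\in S$ and average over $h\sim Q$. We also have
$$4J_v(P,Q)\le4J_v(P)+J_v(Q)\le4\rho+J_\beta(Q).$$
Hence, by (2), every vote $Q$ satisfies
$$\Phi(Q)\le\hat\Delta_\beta+d_\beta(Q,Q)-2L_\beta(Q)+5\rho+4J_v(P,Q)\le\hat\Delta_\beta-J_\beta(Q)+9\rho .\tag{13}$$

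Now let $Q$ be the chosen maximizer of $\Phi$. The derivative of $\Phi$ towards any $h$ is nonpositive, so
$$2d_u(Q,h)-2d_u(Q,Q)\le2\underline L(h)-2\underline L(Q).$$
By (3), this says that $\frac12\|m_Q-h\|_u^2\le2\underline L(h)+\Phi(Q)$. Part (i) follows from (13), $\underline L\le L_\beta$ and $J_\beta(Q)\ge J_\beta^*$.

*Part (ii).* First, each cell's vote is near its anchor. For the maximizer $Q$ above,
$$\Phi(Q)\ge\Phi(P_\beta)\ge-\hat\Delta_\beta-2J_\beta^*.$$
So (13) gives $J_\beta(Q)\le11\sigma$, and (11) gives $\|m_Q-m_P\|_u^2\le272\sigma$.

Second, each anchor has few cells. The functions $d_\beta$ on $\mathbb H\times\mathbb H$, for $\beta\in B$, lie in a space of dimension at most $t$ and have diameter at most $2\sigma$ in the supremum norm. Thus $(1+8\sigma/\rho)^t$ parts ensure the first condition in (5).

The second condition holds whenever the integers $\lfloor t\beta^sJ_{e_s}(P)/\rho\rfloor$, $s\in I$, agree. These integers are nonnegative and sum to at most $22t\sigma/\rho$, so they take at most $(e(1+22\sigma/\rho))^t$ joint values. An anchor therefore has at most $(C\sigma/\rho)^{2t}$ cells.

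Third, few anchors contribute to a given ball of squared radius $b$. Let $P_{\beta_1},\dots,P_{\beta_K}$ be the anchors with a cell whose vote lies in the ball. By the first step, their pairwise squared distances are at most $C(b+\sigma)$. By construction, these distances exceed $32\sigma$.

Put $w_{ij}=J_{\beta_i}(P_{\beta_j})$. Then $w_{ii}\le\sigma$, and (11) and (12) give
$$2\sigma<w_{ij}\le C(b+\sigma)\qquad(i\ne j).$$
The rows of $w$ are images of $\beta_1,\dots,\beta_K\in\mathbb R^I$ under one linear map. In the supremum norm they are bounded by $C(b+\sigma)$ and are more than $\sigma$ apart. Hence $K\le(C(1+b/\sigma))^t$. Multiplying by the number of cells per anchor proves (ii). □

### C: Proof of Theorem 1

PROOF. We use a standard uniform deviation bound. For a weighted independent sample with sampling term $r$, with probability at least $1-\delta/5$, all empirical errors and pairwise disagreements over $\mathbb H$ are within $Cr$ of their expectations. This follows from McDiarmid's inequality [McDiarmid 1989], symmetrization, and the contraction principle [Ledoux and Talagrand 1991] applied to $\mathbf 1[h\ne h']=|h-h'|/2$.

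*Reduction to $f_1$.* We have $n\ge n_l/3$, and unnormalized Rademacher averages increase with the sample size. So $\epsilon_T(f_0)\le\epsilon_T^*+Cr_l$ with probability at least $1-\delta/5$.

By Hoeffding's inequality, with probability at least $1-\delta/5$, Step 5 estimates $\epsilon_T(f_0)-\epsilon_T(f_1)$ to within $\tau$. In that case
$$\epsilon_T(\hat f)\le\min\{\epsilon_T(f_1),\ \epsilon_T(f_0)+2\tau\}.$$
Here $\tau\le Cr_l$, and a minimum is at most any convex combination. It remains to show that $\epsilon_T(f_1)\le\inf_\beta U_\beta$ with probability at least $1-3\delta/5$.

The quantity $U_\beta$ is not random. It therefore suffices to treat one fixed $\beta$, chosen within $1/n_l$ of the infimum, and to enlarge $C$. This reduction applies to both frameworks.

*A good member of the dictionary.* Let $t=|\beta|_0$. Round each entry of $\beta$ up or down to a multiple of $1/n$, keeping the sum equal to one. The result $\beta'$ has $|\beta'|_0\le t$ and $\|\beta-\beta'\|_1\le t/n$.

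Let $Q$ be its vote. First-order optimality in (4), followed by (2), gives for every $h$
$$\tfrac32d_{\beta'}(Q,h)-\tfrac12d_{\beta'}(Q,Q)\le2L_{\beta'}(h)+d_{\beta'}(Q,Q)-2L_{\beta'}(Q)\le2L_{\beta'}(h).$$

Put $g(z)=(1-z)(2-z)/4$. Then
$$E_T\,g(hm_Q)=\tfrac32d_T(Q,h)-\tfrac12d_T(Q,Q),$$
and $g(-z)-g(z)=\frac32z\le\frac32$ on $[-1,1]$. With probability at least $1-\delta/5$, we have $|d_T-d_{\beta'}|\le\Delta_\beta+Cr_\beta+t/n$ and $L_{\beta'}\le\epsilon_\beta+Cr_\beta+t/n$. On this event, for every $h$,
$$E_T\,g(ym_Q)\le\tfrac32\epsilon_T(h)+2\epsilon_\beta(h)+2\Delta_\beta+Cr_\beta+4t/n .\tag{14}$$

*Aggregation.* At most $(ek/j)^j(en/j)^j$ grid vectors have support size $j$. Therefore $Z\le\sum_{j\ge1}e^{-j}\le1$ in Lemma 1.

Condition on the source samples and apply that lemma with $m_*=m_Q$. Since $g(ym)=\frac14(m-\frac32y)^2-\frac1{16}$, with probability at least $1-\delta/5$ we get
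$$E_T\,g(y\hat m)\le E_T\,g(ym_Q)+C\psi(t,1)+C\log(2/\delta)/n_l .$$

Finally, for $z\in[-1,1]$,
$$\tfrac12\big(1-\operatorname{clip}(\tfrac32z)\big)\le\max\{0,\tfrac12-\tfrac34z\}\le g(z).$$
Hence $\epsilon_T(f_1)\le E_T\,g(y\hat m)$. Taking the infimum over $h$ in (14) and using $t/n\le3\psi(t,1)$ completes the proof. □

### D: Proof of Theorem 2

PROOF. By the reduction in Appendix C, we bound $\epsilon_T(f_1)$ for one fixed $\beta$. Condition on the source and unlabeled samples, and put $\zeta=\sup_{h,h'}|d_u(h,h')-d_T(h,h')|$.

*Bounding $Z$.* Fix any member $m_*$ of the dictionary and any pair $(I,\sigma)$. Put $c_0=1/(24A)$ and $K_0=\sum_{i\ge0}(i+2)e^{-c_0i}$.

Divide $\mathcal M_{I,\sigma}$ into the shells $i\rho\le\|m-m_*\|_u^2<(i+1)\rho$. Since $n\rho=t$ and $\rho\le\sigma$, Lemma 2(ii) gives
$$\sum_{m\in\mathcal M_{I,\sigma}}e^{-c_0n\|m-m_*\|_u^2}\le(\sigma/\rho)^{2t}\sum_{i\ge0}\big(C_1(i+2)e^{-c_0i}\big)^t\le(\sigma/\rho)^{2t}(C_1K_0)^t.$$

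Take $C_0=3eC_1K_0$. Multiply by $e^{-p}$, then sum over the levels $\sigma$ and over the at most $(ek/t)^t$ sets of each size $t$. The total is at most $2\sum_{t\ge1}3^{-t}=1$. By (3), $\|m-m_*\|_T^2\ge\|m-m_*\|_u^2-8\zeta$. Hence $\log Z\le8c_0n\zeta$.

*A good member of the dictionary.* Now let $I=\operatorname{supp}\beta$, $t=|I|$ and $\rho=t/n$. Let $\sigma$ be the first level with $\sigma\ge\hat\Delta_\beta+J_\beta^*$. Then
$$\sigma/\rho\le(1+2\hat\Delta_\beta/\rho)(1+2J_\beta^*/\rho).$$

Let $m_*$ be the member given by Lemma 2(i). Pointwise, $\frac12(m_*-y)^2\le\frac12(m_*-h)^2+2\cdot\mathbf 1[h\ne y]$. Together with (3), this gives for every $h$
$$\tfrac12R(m_*)\le2\epsilon_T(h)+2L_\beta(h)+\hat\Delta_\beta-J_\beta^*+9\rho+3\zeta .$$
The penalty of $m_*$ satisfies
$$p_*/n\le C\psi(t,\hat\Delta_\beta)+3\rho\log(1+2J_\beta^*/\rho).$$

*Aggregation.* For $z\in[-1,1]$ we have $\frac12(1-\operatorname{clip}(2z))\le\frac12(1-z)^2$, so $\epsilon_T(f_1)\le\frac12R(\hat m)$. Apply Lemma 1.

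For each $C$ there is a $C'$ with $C\log(1+2z)\le z+C'$ for all $z\ge0$. The negative term $-J_\beta^*$ therefore absorbs the last part of the penalty, at a cost $C'\rho\le3C'\psi(t,\hat\Delta_\beta)$. With conditional probability at least $1-\delta/5$, we obtain for every $h$
$$\epsilon_T(f_1)\le2\epsilon_T(h)+2L_\beta(h)+\hat\Delta_\beta+C\Big(\zeta+\psi(t,\hat\Delta_\beta)+\frac{\log(2/\delta)}{n_l}\Big).\tag{15}$$

With probability at least $1-2\delta/5$, the deviation bound of Appendix C gives
$$\zeta\le Cr_u,\qquad L_\beta\le\epsilon_\beta+Cr_\beta,\qquad\hat\Delta_\beta\le\Delta_\beta+Cr_\beta+Cr_u .$$
Substitute these into (15), use that $\psi$ is monotone and 1-Lipschitz in $\Delta$, and take the infimum over $h$. This proves the first claim.

For (9), note that
$$C\psi(t,\Delta)\le C\frac k{n_l}\log\Big(e+\frac{n_l\Delta}k\Big)\le\Delta+C'\frac k{n_l}.\qquad\square$$

### E: Proof of Theorem 3

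PROOF. We draw the target labeling function uniformly from $\mathbb H$ and bound the average error from below.

*Hidden coordinates.* Suppose a region of target mass $w$ is a uniformly distributed cube $\{\pm1\}^M$, labeled by its $j$-th coordinate. Suppose that $j$ is uniform and independent of the labeling elsewhere. We claim that the expected error on this region is at least
$$\frac w2\Big(1-\sqrt{e^{wn_l}/M}\Big).\tag{16}$$

Let $\nu$ labeled examples fall in the cube. Their inputs split the coordinates into at most $2^\nu$ classes. Given the data, $j$ is uniform on one class, of size $K$ say. The correlation of any classifier with the label on the cube is then at most the mean absolute value of an average of $K$ independent signs, which is at most $K^{-1/2}$. Also,
$$E[1/K]\le E[2^\nu]/M=(1+w)^{n_l}/M.$$
Jensen's inequality gives (16).

We use two constructions, with $\ell=\lfloor t/3\rfloor$. In both, any unassigned mass and all unused sources sit on a point where every hypothesis and every label is $+1$. Both contain a *large cube* $\{\pm1\}^N$, and $o(1)$ refers to $N\to\infty$.

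*First construction.* Let $M=\lfloor k/\ell\rfloor\ge3$ and $w=(\log M)/(2n_l)$. The assumption on $n_l$ gives $\ell w\le\frac12$.

The target has mass $w$ on each of $\ell$ cubes $\{\pm1\}^M$, and mass $2\Delta$ on the large cube. For $\phi\in\{1,\dots,M\}^\ell$ and $i\le N$, the hypothesis $h_{\phi,i}$ reads coordinate $\phi_b$ on the $b$-th cube and coordinate $i$ on the large cube. Source $(b,j)$ has mass $\ell w$, spread uniformly on the $b$-th cube and labeled by coordinate $j$.

If $h_{\phi,i}$ labels the target, let $\beta$ be uniform on the sources $(b,\phi_b)$. Then $\lambda_\beta=0$ and $\Delta_\beta\le\Delta$. By (16), the average error is at least
$$\Delta-o(1)+\frac{\ell w}2\big(1-M^{-1/4}\big).$$
For large $N$, this is at least $\Delta+c\,(t/n_l)\log(ek/t)$.

*Second construction.* Suppose that $z=n_l\Delta/t$ exceeds a large absolute constant. Put
$$q=\lfloor z^{1/8}\rfloor,\qquad\eta=\frac{\ell\log q}{16n_l},\qquad\Lambda=q^2\eta .$$
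Since $\eta\le(\Delta/z)\log z$, we may assume $q\ge2^{16}$, $\Lambda\le\Delta/2$ and $\Lambda^2\le\eta/8$.

Consider vectors of $\ell$ angles in $[0,2\pi)$, each a multiple of $2\pi/q$. Greedy selection gives a set $\mathcal C$ of them in which any two differ in at least $\ell/2$ places, with
$$|\mathcal C|\ge q^\ell/(2^\ell q^{\ell/2})\ge q^{\ell/4}.$$

The domain has three cubes, with coordinates indexed by $\mathcal C$, by $\{1,\dots,N\}$ and by $\mathcal C\times\{1,\dots,N\}$. The hypothesis $h_{\phi,i}$ reads their coordinates $\phi$, $i$ and $(\phi,i)$ respectively. The target is uniform on each of the first two cubes, with masses $2\eta$ and $2\omega$, where
$$\omega=\Lambda/2+\Delta-2\Lambda^2 .$$
These masses are nonnegative and sum to at most one.

The sources are indexed by $(b,a)$, with $b\le\ell$ and $a\in\{0,1,2\}$. They live on the third cube and have label $+1$. Under source $(b,a)$ the coordinates are independent, and coordinate $(\phi,i)$ equals $-1$ with probability
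$$\frac\Lambda2\big(1-\cos(\phi_b-2\pi a/3)\big)\le\Lambda .$$

If $h_{\phi,i}$ labels the target, take
$$\beta^{(b,a)}=\frac{1+\cos(\phi_b-2\pi a/3)}{3\ell}.$$
This is a probability vector with at most $t$ nonzero entries. Summing over $a$ gives
$$\epsilon_\beta(h_{\phi',i'})=\frac\Lambda4+\frac\Lambda{4\ell}\sum_{b=1}^\ell\big(1-\cos(\phi_b-\phi'_b)\big).$$
This equals $\Lambda/4$ when $\phi'=\phi$. Otherwise it is at least $\Lambda/4+\eta$, because $1-\cos(2\pi/q)\ge8/q^2$. In particular, $\lambda_\beta\le\Lambda/4$.

Take two distinct hypotheses, with first indices $\phi'$ and $\phi''$. Under $\mathbb D_\beta$ they err together with probability at most $\Lambda^2$. Their source disagreement therefore lies between
$$\Lambda/2+\eta\mathbf 1[\phi'\ne\phi'']-2\Lambda^2\qquad\text{and}\qquad2\Lambda\le\Delta .$$
Their target disagreement lies between $0$ and $\omega+\eta\mathbf 1[\phi'\ne\phi'']$. Hence $\Delta_\beta\le\Delta$.

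Since $e^{2\eta n_l}/|\mathcal C|\le q^{-\ell/8}\le\frac14$, (16) shows that the average error is at least
$$\omega+\eta/2-o(1)\ge2\lambda_\beta+\Delta+\eta/4-o(1).$$
For large $N$, this is at least $2\lambda_\beta+\Delta+c\,(t/n_l)\log(1+z)$.

*Conclusion.* We have
$$\psi(t,\Delta)\le\frac t{n_l}\Big(\log\frac{ek}t+\log(1+z)\Big).$$
If $z$ is below the absolute constant required above, the first construction suffices. Otherwise use the construction with the larger gain. In either case, some labeling function has at least the average error. □
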